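# Near-Optimal Sample Complexity for Stochastic Nested Problems without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sun and Yin (2021) proved that stochastic bilevel problems can be solved at the rate of single-level SGD when the upper-level gradient and the lower-level Hessian are Lipschitz. We remove both assumptions and determine the resulting sample complexity up to logarithmic factors. The upper-level objective and the lower-level gradient are Lipschitz, but their derivatives may be discontinuous. Stationarity is measured by the implicit-differentiation formula, with derivatives averaged over a ball of radius $\delta$. We give a dimension-free method that reaches accuracy $\epsilon$ with
$$\widetilde O\big(\kappa^5\delta^{-1}\epsilon^{-3}+\kappa^3\delta^{-2}\epsilon^{-1}\big)$$
samples, where $\kappa$ is the lower-level condition number. A lower bound for randomized algorithms matches both terms in $\delta$ and $\epsilon$. It also matches the powers of $\kappa$ when the lower level may be any strongly monotone equation. Thus, for fixed $\kappa$ and up to logarithms, nested problems have the single-level rate $\delta^{-1}\epsilon^{-3}$ exactly when $\delta\gtrsim\epsilon^2$. The main tool is a multiscale momentum whose quadratic variation is controlled by the decrease of the objective.

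## 1 Introduction

Many learning problems evaluate a decision through the solution of a second stochastic problem. Hyper-parameter tuning and meta learning are examples. They have the form
$$\min_{x\in\mathbb R^d}F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d'}}g(x,y),\tag{1}$$
where $f$ and $g$ are accessed through random samples $\xi$ and $\phi$, and $g$ is strongly convex in $y$. The choice $g=\frac12\|y-Y(x)\|^2$ gives stochastic compositional optimization.

Chen, Sun and Yin (2021) analyzed alternating SGD, which they call ALSET, for (1). After $K$ iterations, their main theorem bounds both the average of $\mathbb E\|\nabla F\|^2$ and $\mathbb E\|y-y^*(x)\|^2$ by $O(K^{-1/2})$. Reaching $\mathbb E\|\nabla F\|^2\le\epsilon^2$ then takes $O(\kappa^5\epsilon^{-4})$ samples of $\xi$ and $\widetilde O(\kappa^9\epsilon^{-4})$ samples of $\phi$. (Their $\epsilon$ is our $\epsilon^2$.)

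That proof needs $\nabla f$ and $\nabla^2g$ to be Lipschitz for two reasons. These assumptions make $y^*$ smooth, and they bound the bias of the upper-level gradient by a multiple of $\|y-y^*(x)\|$. A ReLU in $f$ or a Huber loss in $g$ violates them, and then an arbitrarily small error in $y$ can cause a constant bias. Single-level optimization has no such difficulty: a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function costs $O(\delta^{-1}\epsilon^{-3})$ samples (Cutkosky, Mehta and Orabona, 2023).

The **main goal** of this paper is to decide when nested problems keep the single-level rate after both smoothness assumptions are dropped.

### 1.1 Main results

**C1)** Without any continuity of $\nabla f$ or $\nabla^2g$, we find a $(\delta,\epsilon)$-stationary point with $\widetilde O(\kappa^5\delta^{-1}\epsilon^{-3}+\kappa^3\delta^{-2}\epsilon^{-1})$ samples (Theorem 1). The method uses the same oracles as ALSET.

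**C2)** We prove that both terms are necessary up to logarithms (Theorem 2). The second term is the cost of nesting, and it dominates when $\delta\ll\epsilon^2/\kappa^2$.

**C3)** The same rate in $\delta$ and $\epsilon$ holds for nonsmooth compositional problems and for any fixed number of levels. Under the assumptions of Chen, Sun and Yin, Theorem 1 recovers their $\epsilon^{-4}$ rate up to logarithms, with $\kappa^7$ in place of $\kappa^9$.

| | $\nabla f,\nabla^2g$ Lipschitz | samples in $\xi$ | samples in $\phi$ |
|---|---|---|---|
| ALSET, stocBiO | required | $\kappa^5\epsilon^{-4}$ | $\kappa^9\epsilon^{-4}$ |
| Proposition 3 | required | $\kappa^5\epsilon^{-4}$ | $\kappa^7\epsilon^{-4}$ |
| **Theorem 1** | **not required** | $\kappa^3\delta^{-1}\epsilon^{-3}$ | $\kappa^5\delta^{-1}\epsilon^{-3}+\kappa^3\delta^{-2}\epsilon^{-1}$ |

*Table 1: Sample complexity up to logarithms. The first two rows bound $\|\nabla F\|$. The last row uses Definition 1.*

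The results have three limits. The algorithm has inner loops, so we claim nothing about unmodified ALSET. Our stationarity notion relaxes Goldstein stationarity of $F$, which admits no dimension-free bound (Proposition 2). The powers of $\kappa$ are shown to be optimal for strongly monotone lower-level equations, while for gradient equations our lower bound has only $\kappa^2$.

### 1.2 Other related works

**Smooth stochastic bilevel optimization.** Finite-time analysis begins with Ghadimi and Wang (2018). The rate $\epsilon^{-4}$ is also attained by stocBiO (Ji, Yang and Liang, 2021) and by the single-loop methods of Dagréou et al. (2022) and Chen, Xiao and Balasubramanian (2023). For methods using Hessian-vector products, Chen, Ji and Zhang (2026) record the upper bound $\widetilde O(\kappa^9\epsilon^{-4})$ and prove $\Omega(\kappa^4\epsilon^{-4})$. With gradients alone, the optimal rate is $\epsilon^{-6}$ (Gu, Wu and Yang, 2026; Pan and Yang, 2026). All of these works use the smoothness that we remove.

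**Nonsmooth single-level optimization.** Zhang et al. (2020) introduced dimension-free guarantees for Goldstein stationarity, sampling gradients at random points of a segment. Cutkosky, Mehta and Orabona (2023) obtained the rate $\delta^{-1}\epsilon^{-3}$ by letting an online learner choose the steps, and showed it to be optimal for $\delta\gtrsim\epsilon$. We use both ideas. Kornowski (2026) proves a lower bound of this order even for exact gradients, so the exponents in our first term are the known single-level ones.

**Nonsmooth nested problems.** Bolte et al. (2021) developed nonsmooth implicit differentiation, and our stationarity measure is a finite-radius version of their formula. Grazzi, Pontil and Salzo (2024) give rates for estimating such derivatives at a fixed $x$. Liu, Luo and Low (2024) find Goldstein stationary points of compositional objectives at a cost polynomial in the dimension. Yao, Lin and Yang (2024) treat compositions with additional structure.

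**Borrowed tools.** The following ingredients come from earlier work.

- Adding the outputs of several learners appears in Cutkosky (2019), and adding momenta in Lucas et al. (2019). A sum of clipped integrators is the Prandtl–Ishlinskii operator of hysteresis theory (Brokate and Sprekels, 1996).
- The binary tree comes from continual counting (Dwork et al., 2010). It was used for variance reduction by Asi et al. (2021) and Zhang, Tran and Cutkosky (2024).
- Integrating sampled Hessians follows Arjevani et al. (2020).
- Our inner solver uses recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024).
- The lower bound uses the rare-event oracles of Arjevani et al. (2023). Like Chen, Ji and Zhang (2026), it lets the lower level magnify $x$.

**Organization.** Section 2 gives the setting, the method and the main theorems. Section 3 treats special cases. Appendices A and B prove the upper and lower bounds.

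## 2 Stochastic Nested Optimization without Smoothness

### 2.1 Preliminaries

Write $z=(x,y)$ and $G=\nabla_yg$. Norms are Euclidean or operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\Pi_r$ be the projection onto the ball of radius $r$ about the origin.

**Assumption 1 (Derivatives along segments).** There are bounded Borel maps $\nabla f$ and $\nabla G=[\nabla_xG\ \ \nabla_yG]$ such that, for all $z$ and $w$,
$$f(z+w)-f(z)=\int_0^1\langle\nabla f(z+sw),w\rangle\,ds,\qquad G(z+w)-G(z)=\int_0^1\nabla G(z+sw)\,w\,ds.$$

This holds for differentiable Lipschitz maps. It also holds for semialgebraic Lipschitz maps with any Borel selection of the Clarke derivative (Bolte and Pauwels, 2021).

**Assumption 2 (Strong monotonicity).** For all $z$ and $v$, $\langle v,\nabla_yG(z)v\rangle\ge\mu\|v\|^2$.

**Assumption 3 (Stochastic oracles).** At any $z$ we can draw fresh unbiased estimates $\nabla f(z;\xi)$, $G(z;\phi)$ and $\nabla G(z;\phi)$, with
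$$\|\nabla f(z;\xi)\|_{L^2}\le C_f,\qquad\|\nabla G(z;\phi)\|_{L^2}\le C_g,\qquad\|G(z;\phi)-G(z)\|_{L^2}\le\sigma.$$

Assumptions 1–3 of Chen, Sun and Yin imply ours. In their notation, one can take $C_f=\ell_{f,0}+\sigma_f$, $C_g=\ell_{g,1}+\sigma_{g,2}$ and $\sigma=\sigma_{g,1}$. We never use that $G$ is a gradient, so $y^*(x)$ may be the root of any map $G(x,\cdot)$ satisfying the assumptions.

Set $\kappa=C_g/\mu$ and $\gamma=\mu/C_g^2$. Bounds that display only $\kappa,\delta,\epsilon$ treat all problem constants except $\mu$ as fixed.

The assumptions make $f$ and $G$ Lipschitz with constants $C_f$ and $C_g$, and they give $\|G(x,y)-G(x,y')\|\ge\mu\|y-y'\|$. Moreover, suppose a random matrix $H$ has $\|H\|_{L^2}\le C_g$ and its mean satisfies Assumption 2. Expanding the square gives
$$\|(I-\gamma H)v\|_{L^2}\le\sqrt{1-\kappa^{-2}}\,\|v\|\le\Big(1-\frac1{2\kappa^2}\Big)\|v\|.\tag{2}$$

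We next define stationarity. Implicit differentiation combines the four derivative blocks through
$$\Phi(a,b,J,H)=a-J^\top H^{-\top}b.$$
Let $\mathcal C_\delta(z)$ be the closed convex hull of the tuples $(\nabla_xf,\nabla_yf,\nabla_xG,\nabla_yG)(w)$ with $\|w-z\|\le\delta$. Put
$$S_\delta(z)=\operatorname{dist}\big(0,\ \overline{\operatorname{conv}}\,\Phi(\mathcal C_\delta(z))\big).$$

**Definition 1.** A random point $\hat z=(\hat x,\hat y)$ is *$(\delta,\epsilon)$-stationary* if
$$\mathbb E\,S_\delta(\hat z)^2\le\epsilon^2\qquad\text{and}\qquad\mathbb E\|\hat y-y^*(\hat x)\|^2\le\delta^2.$$

These conditions correspond to the two conclusions of the ALSET theorem. By Markov's inequality, they imply a statement about $\hat x$ alone:
$$\mathbb P\big(S_{3\delta}(\hat x,y^*(\hat x))\le2\epsilon\big)\ge\tfrac12.\tag{3}$$
If $f$ does not depend on $y$, then $S_\delta$ is the usual Goldstein measure. For smooth problems, $S_0(x,y^*(x))=\|\nabla F(x)\|$.

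The next identity replaces the smoothness of $y^*$. Let $(\bar a,\bar b,\bar J,\bar H)$ be the average of the derivative blocks over the segment $[z,z']$, and write $\Phi[z,z']=\Phi(\bar a,\bar b,\bar J,\bar H)$.

**Proposition 1.** For all $z$ and $z'$,
$$\big|f(z')-f(z)-\langle\Phi[z,z'],x'-x\rangle\big|\le\frac{C_f}\mu\|G(z')-G(z)\|.$$

*Proof.* Assumption 1 gives
$$f(z')-f(z)=\langle\bar a,x'-x\rangle+\langle\bar b,y'-y\rangle,\qquad G(z')-G(z)=\bar J(x'-x)+\bar H(y'-y).$$
Eliminate $y'-y$ and use $\|\bar H^{-1}\|\le1/\mu$. ∎

The right side vanishes when both points lie on the graph of $y^*$. Hence $\overline{\operatorname{conv}}\,\Phi(\mathcal C_\delta(x,y^*(x)))$ contains the Clarke subdifferential of $F$ at $x$ for every $\delta>0$. In particular, $S_\delta$ vanishes at local minimizers.

### 2.2 Main results: Upper and lower bounds

The method uses two routines, both constructed in Appendix A.1.

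- $\mathsf{Grad}(z,z')$ estimates $\Phi[z,z']$ by a Neumann series.
- $\mathsf{Solve}(z',x,\tau')$ returns $y$ with $\|G(x,y)-G(z')\|_{L^2}\le\tau'$. Its cost grows like $\|x-x'\|^2/\tau'^2$.

Let $\pi(j)$ be the integer obtained from $j\ge1$ by setting its lowest nonzero binary digit to zero. Let $\Delta\ge F(x^0)-\inf F$ and $M=3\kappa C_f$. Let $L=O(\log(M/\epsilon))$ be the least positive integer with $2^L\ge LM^2/\epsilon^2$. Set
$$T=2^L,\qquad r=\frac\delta{3\kappa},\qquad r_\ell=2^{-\ell}r,\qquad\alpha=\frac r{\epsilon T},\qquad\tau=\frac{\mu\epsilon r}{C_f},$$
$$K=\Big\lceil\frac\Delta{\epsilon r}\Big\rceil,\qquad B=\Big\lceil72\kappa^2T+\frac{6\kappa\sigma}{\mu\delta}\Big\rceil,\qquad\beta=\frac{18\kappa^2}B.$$

> **Algorithm 1.** Start from $z^0$ and $u^0=0$. For each epoch $k=0,\dots,K-1$:
>
> 1. Set $z_0=(x_0,y_0)=(x^k,\,y^k-\gamma u^k)$ and $m_0^1=\dots=m_0^L=0$.
> 2. For $j=0,\dots,T-1$:
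>    - Set $m_j=\sum_{\ell=1}^Lm_j^\ell$ and $x_j=x_0+m_j$.
>    - If $j\ge1$, set $y_j=\mathsf{Solve}(z_{\pi(j)},x_j,\tau/L)$. If $\|y_j-y_0\|>2\kappa\|m_j\|$, replace $y_j$ by $y_0$.
>    - Set $z_j=(x_j,y_j)$ and $h_j=\mathsf{Grad}(z_0,z_j)$.
>    - Set $m_{j+1}^\ell=\Pi_{r_\ell}(m_j^\ell-\alpha h_j)$ for $\ell=1,\dots,L$.
> 3. Record the candidate $z_0$ with score $\|\bar h\|$, where $\bar h=\frac1T\sum_jh_j$. Draw $z^{k+1}$ uniformly from $z_0,\dots,z_{T-1}$.
> 4. Let $\hat A$ average $B$ samples of $\nabla G$ at independent uniform points of $[z^k,z^{k+1}]$. Let $\hat G$ average $B$ further samples of $G(z^k)$. Set $u^{k+1}=u^k+\hat A(z^{k+1}-z^k)+\beta(\hat G-u^k)$.
>
> **Output.** Perform two independent runs and draw one candidate uniformly from each. Return the candidate with the smaller score.

Samples of $\nabla G$ enter only through matrix-vector products.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold, $\epsilon\le C_f/\kappa$, $\delta\le\Delta/C_f$ and $\|G(z^0)\|_{L^2}\le\mu\delta$. Then Algorithm 1 returns a $(4\delta,26\epsilon)$-stationary point. It uses $O(L\kappa^3\Delta C_f^2\delta^{-1}\epsilon^{-3})$ samples of $\xi$. Its expected number of samples of $\phi$ is
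$$O\Big(L^8\,\frac{\kappa^5\Delta C_f^2}{\delta\epsilon^3}+\frac{\kappa^2\Delta\sigma}{\mu\,\delta^2\epsilon}\Big).$$

Each run can meet the condition on $z^0$ by SGD in $y$. With a stepsize $\gamma'\le\gamma$, the mean squared distance $A_t$ to $y^*(x^0)$ satisfies $A_{t+1}\le(1-\gamma'\mu)A_t+\gamma'^2\sigma^2$. Reaching $A_t\le\delta^2/\kappa^2$ therefore takes $\widetilde O(\kappa^4\delta^{-2})$ samples. The second term absorbs this cost up to a logarithm.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge8$ and $\delta,\epsilon\le c$. Consider the problems, in all dimensions, that satisfy Assumptions 1–3 with $C_f=C_g=\sigma=\Delta=1$, $\mu=1/\kappa$, $z^0=0$ and $G(0)=0$. Suppose a randomized algorithm returns a $(\delta,\epsilon)$-stationary point for each of them. Then, on some problem, its expected number of queries is at least
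$$c\,\Big(\frac{\kappa^5}{\delta\epsilon^3\log^{3/2}(\kappa/\epsilon)}+\frac{\kappa^3}{\delta^2\epsilon}\Big).$$
This holds even if every query returns all three estimates in full. For the subclass with $g=\frac\mu2\|y-Y(x)\|^2$, the same bound holds with $\kappa^2$ in both numerators.

**Discussion of Theorems 1 and 2.** For fixed $\kappa$, the complexity of (1) is $\widetilde\Theta(\delta^{-1}\epsilon^{-3}+\delta^{-2}\epsilon^{-1})$. No relation between $\delta$ and $\epsilon$ is required. The next result explains why Definition 1 allows $y$ to vary in a ball.

**Proposition 2.** Fix $\kappa=8$ and any algorithm with a query budget that does not depend on the dimension. There is a problem in the subclass of Theorem 2 on which, with probability at least $5/8$, the output is not a $(\frac1{16},\frac18)$-Goldstein stationary point of $F$.

### 2.3 Proof sketch

To apply Proposition 1, each trial point $z_j$ must match $G(z_0)$ to accuracy about $\epsilon r$. Computed from $z_0$, this costs about $\epsilon^{-2}$ samples per trial point, or $\delta^{-1}\epsilon^{-5}$ overall. Computed from $z_{\pi(j)}$, the cost is governed by $\sum_j\|m_j-m_{\pi(j)}\|^2$. We control that sum by running the momentum at $L$ radii.

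Define the part removed by clipping, and its weighted total, by
$$c_j^\ell=m_j^\ell-\alpha h_j-m_{j+1}^\ell,\qquad\mathcal D_{i,j}=\sum_{t=i}^{j-1}\sum_{\ell=1}^Lr_\ell\|c_t^\ell\|,\qquad\mathcal D=\mathcal D_{0,T}.$$

**Lemma 1 (Multiscale momentum).** For every sequence $h_0,\dots,h_{T-1}$,
$$\mathcal D\le-\alpha\sum_j\langle h_j,m_j\rangle+\frac{L\alpha^2}2\sum_j\|h_j\|^2,\tag{4}$$
$$\|\bar h\|\le\epsilon\Big(\frac12+\frac{2\mathcal D}{r^2}\Big),\tag{5}$$
$$\sum_{j=1}^{T-1}\|m_j-m_{\pi(j)}\|^2\le16L^2(L\mathcal D+r^2).\tag{6}$$

Thus $\mathcal D$ bounds both the score and the cost of the lower-level solves. The next lemma bounds $\mathcal D$ by the decrease of $f$.

**Lemma 2 (Descent of upper level).** In every epoch and for every $j$, we have $\|z_j-z_0\|\le\delta$ and $\|G(z_j)-G(z_0)\|_{L^2}\le\tau$. Moreover,
$$\mathbb E\mathcal D\le\frac r\epsilon\,\mathbb E[f(z_0)-f(z^{k+1})]+\frac52r^2,\tag{7}$$
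and $S_\delta(z_0)\le\|\bar h\|+E$ for a random variable $E\ge0$ with $\|E\|_{L^2}\le2\epsilon$.

Finally, the estimate $u^k$ of $G(z^k)$ prevents errors from accumulating across epochs.

**Lemma 3 (Error of lower level).** For every $k$, $\|\gamma u^k\|_{L^2}\le4\epsilon r/C_f$. Every iterate $z^k$ and every candidate satisfies $\|y-y^*(x)\|_{L^2}\le7\delta/3$.

Summing (7) over the epochs gives $\mathbb E\mathcal D=O(r^2)$ on average. Then (5) yields stationarity and (6) yields the sample bound.

## 3 Applications to Smooth, Compositional and Multilevel Problems

### 3.1 Smooth bilevel problems

**Proposition 3.** Under Assumptions 1–3, suppose also that $\nabla f$ and $\nabla G$ are Lipschitz with constants $\ell_{f,1}$ and $\ell_{g,2}$. For sufficiently small $\epsilon$, Algorithm 1 with $\delta=\Theta(\epsilon/\kappa^2)$ attains
$$\mathbb E\|\nabla F(\hat x)\|^2=O(\epsilon^2),\qquad\mathbb E\|\hat y-y^*(\hat x)\|^2=O(\epsilon^2/\kappa^4).$$
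It uses $\widetilde O(\kappa^5\epsilon^{-4})$ samples of $\xi$ and, in expectation, $\widetilde O(\kappa^7\epsilon^{-4})$ samples of $\phi$.

*Proof.* Let $\varrho=\delta+\|y-y^*(x)\|$. Compare a tuple in $\mathcal C_\delta(z)$ with the derivatives at $(x,y^*(x))$. The first two blocks differ by at most $\ell_{f,1}\varrho$, and the last two by at most $\ell_{g,2}\varrho$. Changing one argument of $\Phi$ at a time gives
$$\|\nabla F(x)\|\le S_\delta(z)+L_f\varrho,\qquad L_f=(1+\kappa)(\ell_{f,1}+\ell_{g,2}C_f/\mu)=O(\kappa^2).$$
Now apply Theorem 1. ∎

### 3.2 Stochastic compositional problems

For $F(x)=f(Y(x))$, take $G=y-Y(x)$ and $\mu=1$. Then $\Phi=\bar A^\top\bar b$, where $\bar A$ is an average of nearby Jacobians of $Y$ and $\bar b$ is an average of nearby gradients of $f$. So $S_\delta$ is a finite-radius form of Clarke's chain rule.

Theorem 1 gives the dimension-free bound $\widetilde O(\delta^{-1}\epsilon^{-3}+\delta^{-2}\epsilon^{-1})$. Both $f$ and $Y$ may be nonsmooth and nonconvex.

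### 3.3 Stochastic multilevel problems

Suppose $y_i$ solves $G_i(x,y_1,\dots,y_i)=0$ for $i=1,\dots,q$. Let each $G_i$ satisfy Assumptions 1 and 3, and Assumption 2 with respect to $y_i$.

**Proposition 4.** For fixed $q$ and fixed problem constants, a $(\delta,\epsilon)$-stationary point costs $\widetilde O(\delta^{-1}\epsilon^{-3}+\delta^{-2}\epsilon^{-1})$ expected samples.

*Proof.* Stack the equations as $G=(w^{2i}G_i)_{i\le q}$ with $w=1/(3\kappa)$. This scaling does not change $\Phi$. With $t_i=w^i\|v_i\|$,
$$\langle v,\nabla_yG\,v\rangle\ge\mu\sum_it_i^2-C_g\sum_{l<i}w^{i-l}t_it_l\ge\Big(\mu-\frac{C_gw}{1-w}\Big)\sum_it_i^2\ge\frac\mu2w^{2q}\|v\|^2.$$
Theorem 1 therefore applies to the stacked equation. ∎

## Appendix A. Proof for the upper bound

### A.1 Auxiliary lemmas

**Lemma 4 ($\mathsf{Grad}$).** With one sample of $\xi$ and $O(\kappa^2L)$ samples of $\phi$, one can compute $h$ such that $\|h\|_{L^2}\le M$ and $\|\mathbb Eh-\Phi[z,z']\|\le\epsilon$.

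*Proof.* Take every sample independently, at its own uniform point of $[z,z']$. Let $N=\lceil2\kappa^2\log(M/\epsilon)\rceil$. Draw $(a,b)$ from $\nabla f$, draw $H_0,\dots,H_{N-1}$ from $\nabla_yG$, and draw $J$ from $\nabla_xG$. Set
$$v_0=0,\qquad v_{t+1}=(I-\gamma H_t^\top)v_t-\gamma b,\qquad h=a+J^\top v_N.$$
By (2), $\|v_t\|_{L^2}\le2\kappa^2\gamma C_f=2C_f/\mu$. Hence $\|h\|_{L^2}\le C_f+2\kappa C_f\le M$.

The means satisfy $\mathbb Ev_{t+1}=(I-\gamma\bar H^\top)\mathbb Ev_t-\gamma\bar b$, whose fixed point is $-\bar H^{-\top}\bar b$. By (2) again, the bias of $h$ is at most $\kappa C_fe^{-N/(2\kappa^2)}\le\epsilon$. ∎

**Lemma 5 ($\mathsf{Solve}$).** Given $z'=(x',y')$, $x$ and $\tau'>0$, one can compute $y$ with $\|G(x,y)-G(z')\|_{L^2}\le\tau'$. The number of samples of $\phi$ is
$$O\Big(\kappa^2\log^3(2\kappa)\Big(1+\frac{C_g^2\|x-x'\|^2}{\tau'^2}\Big)\Big).$$

*Proof.* Let $\Gamma_0(y)=G(x,y)-G(z')$. Estimate it by $\nabla G(w;\phi)((x,y)-z')$, with $w$ uniform on the segment from $z'$ to $(x,y)$. This estimate is unbiased, and its $L^2$ norm is at most $C_g(\|x-x'\|+\|y-y'\|)$.

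Put $R=\kappa\|x-x'\|$, $\bar s=\lceil\log_2\kappa\rceil$, $\nu_s=2^s\mu$ and
$$n=\Big\lceil(24\kappa)^2\Big(1+\frac{(2\bar s+1)^2C_g^2\|x-x'\|^2}{\tau'^2}\Big)\Big\rceil.$$
For $s=0,\dots,\bar s$, start at $y'$ and take $n$ stochastic steps along $-\Gamma_s$. Step $t=0,1,\dots$ has size $2/(\nu_s(t+t_0))$, where $t_0=64C_g^2/\nu_s^2$. Call the result $y_s$, and set
$$\Gamma_{s+1}(y)=\Gamma_s(y)+\nu_s(y-y_s).$$
Return $y_{\bar s}$.

*One stage.* The map $\Gamma_s$ is $\nu_s$-strongly monotone and $3C_g$-Lipschitz. Let $y_s^\circ$ be its root, and put $d_s=\|y_s-y_s^\circ\|$ and $R_s=R+\|y_s^\circ-y'\|$. Condition on the earlier stages. The estimate of $\Gamma_s(y)$ has second moment at most
$$(4C_g\|y-y_s^\circ\|+C_gR_s)^2\le32C_g^2\|y-y_s^\circ\|^2+2C_g^2R_s^2.$$
The stepsizes are at most $\nu_s/(32C_g^2)$. So the mean squared distance $A_t$ to $y_s^\circ$ satisfies
$$A_{t+1}\le\Big(1-\frac2{t+t_0}\Big)A_t+\frac{t_0R_s^2}{8(t+t_0)^2},\qquad A_0\le R_s^2.$$
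Induction gives $A_t\le t_0R_s^2/(t+t_0)$. Hence $\nu_s\|d_s\|_{L^2}\le8C_g\|R_s\|_{L^2}/\sqrt n$.

*All stages.* Strong monotonicity gives $R_0\le2R$ and
$$\|y_{s+1}^\circ-y_s^\circ\|\le\|\Gamma_{s+1}(y_s^\circ)\|/\nu_{s+1}=d_s/2.$$
Put $\theta=24C_gR/\sqrt n$, which is at most $\mu R$. Induction on $s$ now gives $\|R_s\|_{L^2}\le3R$ and $\|d_s\|_{L^2}\le\theta/\nu_s\le2^{-s}R$. It follows that $\|y_{\bar s}^\circ-y_i\|_{L^2}\le2\theta/\nu_i$ for $i<\bar s$.

Since $\Gamma_0(y_{\bar s}^\circ)=-\sum_{i<\bar s}\nu_i(y_{\bar s}^\circ-y_i)$ and $C_g\le\nu_{\bar s}$, we obtain
$$\|\Gamma_0(y_{\bar s})\|_{L^2}\le(2\bar s+1)\theta\le\tau'.$$
The total cost is $(\bar s+1)n$. ∎

### A.2 Proof of Lemma 1

The projection satisfies $\langle m_{j+1}^\ell,c_j^\ell\rangle=r_\ell\|c_j^\ell\|$. Taking squared norms in $m_j^\ell-\alpha h_j=m_{j+1}^\ell+c_j^\ell$ therefore gives
$$2r_\ell\|c_j^\ell\|\le\|m_j^\ell\|^2-\|m_{j+1}^\ell\|^2-2\alpha\langle h_j,m_j^\ell\rangle+\alpha^2\|h_j\|^2.$$
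Summing over $j$ and $\ell$ proves (4).

For $i<j$ and every $\ell$,
$$m_j^\ell-m_i^\ell=-\alpha\sum_{t=i}^{j-1}h_t-\sum_{t=i}^{j-1}c_t^\ell.\tag{8}$$
Taking $\ell=1$, $i=0$ and $j=T$ gives $\alpha T\|\bar h\|\le r_1+\mathcal D/r_1$, which is (5).

To prove (6), fix a scale $l$. If $\ell\ge l$, then $\|m_j^\ell-m_i^\ell\|\le2r_l$. If $\ell<l$, subtract (8) at scale $l$ from (8) at scale $\ell$. The gradients cancel, so
$$\|m_j^\ell-m_i^\ell\|\le2r_l+\sum_{t=i}^{j-1}\big(\|c_t^l\|+\|c_t^\ell\|\big)\le2r_l+\frac{\mathcal D_{i,j}}{r_l}.$$
Thus $\|m_j-m_i\|\le L(2r_l+\mathcal D_{i,j}/r_l)$ for every $l$. There are three cases.

- If $\sqrt{\mathcal D_{i,j}}<r_L$, take $l=L$.
- If $r_L\le\sqrt{\mathcal D_{i,j}}<r$, take $r_l\in\big(\tfrac12\sqrt{\mathcal D_{i,j}},\sqrt{\mathcal D_{i,j}}\big]$.
- If $\sqrt{\mathcal D_{i,j}}\ge r$, use $\|m_j-m_i\|\le2r$.

In each case,
$$\|m_j-m_i\|^2\le16L^2(\mathcal D_{i,j}+r_L^2).$$
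The intervals $[\pi(j),j)$ have $L$ possible lengths, and intervals of equal length are disjoint. Hence $\sum_j\mathcal D_{\pi(j),j}\le L\mathcal D$. Together with $Tr_L^2\le r^2$, this proves (6). ∎

### A.3 Proof of Lemma 2

We have $\|m_j\|\le\sum_\ell r_\ell\le r$ and $\|y_j-y_0\|\le2\kappa r$. So $\|z_j-z_0\|\le3\kappa r=\delta$.

Replacing $y_j$ by $y_0$ never increases $\|G(z_j)-G(z_0)\|$. Indeed, when the replacement is triggered,
$$\|G(x_j,y_j)-G(z_0)\|\ge\mu\|y_j-y_0\|-C_g\|m_j\|>C_g\|m_j\|\ge\|G(x_j,y_0)-G(z_0)\|.$$
Lemma 5, applied conditionally on the past, now gives
$$\|G(z_j)-G(z_0)\|_{L^2}\le\|G(z_{\pi(j)})-G(z_0)\|_{L^2}+\tau/L.$$
At most $L$ applications of $\pi$ lead from $j$ to $0$, so the left side is at most $\tau$.

Proposition 1 and Lemma 4 each contribute an error of at most $\epsilon r$ in the estimate
$$-\mathbb E\langle h_j,m_j\rangle\le\mathbb E[f(z_0)-f(z_j)]+2\epsilon r.$$
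Insert this into (4). Since $\alpha T=r/\epsilon$, $L\alpha^2TM^2\le r^2$, and $z^{k+1}$ is uniform among the $z_j$, we obtain (7).

Finally, every segment $[z_0,z_j]$ lies in the $\delta$-ball about $z_0$. Hence $S_\delta(z_0)\le\|\frac1T\sum_j\Phi[z_0,z_j]\|$. Take
$$E=\Big\|\frac1T\sum_j(h_j-\Phi[z_0,z_j])\Big\|.$$
Split each summand into a martingale difference and a bias. Lemma 4 gives $\|E\|_{L^2}\le M/\sqrt T+\epsilon\le2\epsilon$. ∎

### A.4 Proof of Lemma 3

Let $e^k=u^k-G(z^k)$. We show by induction that
$$\|e^k\|_{L^2}\le\mu\delta,\qquad\|u^k\|_{L^2}\le4\kappa^2\tau.\tag{9}$$
Both bounds hold at $k=0$. Suppose they hold at $k$. Then $\|\gamma u^k\|_{L^2}\le4\epsilon r/C_f\le4\delta/3$, and so $\|z^{k+1}-z^k\|_{L^2}\le3\delta$.

Step 4 gives $e^{k+1}=(1-\beta)e^k+\zeta^k$, where
$$\zeta^k=\big[\hat A(z^{k+1}-z^k)-G(z^{k+1})+G(z^k)\big]+\beta\big[\hat G-G(z^k)\big].$$
Given the history before Step 4, the two brackets are independent and centered. By the choice of $B$ and $\beta$,
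$$\mathbb E\|\zeta^k\|^2\le\frac{9C_g^2\delta^2+\beta^2\sigma^2}B\le\beta\mu^2\delta^2.$$
Hence $\mathbb E\|e^{k+1}\|^2\le\mu^2\delta^2$. Since $\beta\le1/(4T)$, we also have
$$\|e^{k+1}-e^k\|_{L^2}\le2\sqrt\beta\,\mu\delta\le\mu\delta\epsilon/M=\tau.$$

Let $\bar H$ be the average of $\nabla_yG$ on $[z^k,z_0]$. Then $G(z_0)-G(z^k)=-\gamma\bar Hu^k$, and therefore
$$u^{k+1}=(I-\gamma\bar H)u^k+\big[G(z^{k+1})-G(z_0)\big]+(e^{k+1}-e^k).$$
By (2) and Lemma 2, $\|u^{k+1}\|_{L^2}\le(1-\frac1{2\kappa^2})4\kappa^2\tau+2\tau=4\kappa^2\tau$. This proves (9).

Because $\epsilon\le C_f/\kappa$, we have $4\kappa^2\tau\le4\mu\delta/3$. So both $G(z^k)=u^k-e^k$ and $G(z_0)=(I-\gamma\bar H)u^k-e^k$ have $L^2$ norm at most $7\mu\delta/3$. Dividing by $\mu$ finishes the proof. ∎

### A.5 Proof of Theorem 1

Let $\mathcal D^k$ be the value of $\mathcal D$ in epoch $k$. Lemma 3 gives $\mathbb Ef(z_0)\le\mathbb Ef(z^k)+4\epsilon r$ in that epoch. It also gives
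$$\mathbb E[f(z^0)-f(z^K)]\le\Delta+\tfrac{10}3C_f\delta\le\tfrac{13}3K\epsilon r.$$
Summing (7) therefore yields
$$\frac1K\sum_{k<K}\mathbb E\mathcal D^k\le\Big(\frac{13}3+4+\frac52\Big)r^2\le11r^2.\tag{10}$$

*Stationarity.* Let $X_1$ and $X_2$ be the scores of the two selected candidates. By (5) and (10), $\mathbb EX_i\le22.5\epsilon$. Independence gives
$$\mathbb E\min(X_1,X_2)^2\le\mathbb E[X_1X_2]\le(22.5\epsilon)^2.$$
The error term $E$ of the returned candidate is at most the larger of the two error terms. Its $L^2$ norm is therefore at most $2\sqrt2\epsilon$, and so $\|S_\delta(\hat z)\|_{L^2}\le26\epsilon$. In the same way, $\|\hat y-y^*(\hat x)\|_{L^2}\le\sqrt2\cdot7\delta/3\le4\delta$. The claim follows because $S_{4\delta}\le S_\delta$.

*Sample count.* We have $T\le2LM^2/\epsilon^2$, $K\le6\kappa\Delta/(\epsilon\delta)$ and $\log(2\kappa)=O(L)$. The two runs use $2KT$ samples of $\xi$.

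In each epoch, $\mathsf{Grad}$ and Step 4 use $O(L\kappa^2T+\kappa\sigma/(\mu\delta))$ samples of $\phi$. By Lemma 5, (6) and (10), the expected cost of $\mathsf{Solve}$ per epoch, averaged over the epochs, is
$$O\Big(\kappa^2L^3\Big(T+\frac{L^5C_g^2r^2}{\tau^2}\Big)\Big)=O\Big(\frac{L^8\kappa^4C_f^2}{\epsilon^2}\Big).$$
Multiplying by $2K$ completes the proof. ∎

## Appendix B. Proof for the lower bound

### B.1 A counting lemma

Each hard problem depends on hidden indices $j_1,\dots,j_n$, which are independent and uniform on $\{1,\dots,D\}$. To each point $z$ we attach sets $I_1(z),\dots,I_n(z)$ of indices. These sets do not depend on the hidden indices, and their sizes are bounded by a number $Q$ that does not depend on $D$. The *level* of $z$ is
$$k(z)=\max\{i:j_i\in I_i(z)\},\qquad\max\emptyset=0.$$
Call an oracle *$p$-revealing* if its answer at $z$ is a function of $z$, a fresh Bernoulli($p$) bit $\chi$, the level $k(z)$, and the indices $j_i$ with $i\le k(z)+\chi$.

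**Lemma 6.** Let $D$ be large enough. If an algorithm makes at most $n/(64p)$ expected queries to a $p$-revealing oracle, then its output has level $n$ with probability at most $3/8$.

*Proof.* Stop the algorithm after $N=\lfloor n/(8p)\rfloor$ queries. By Markov's inequality, this changes its output with probability at most $1/8$.

Fix the algorithm's random seed and all the bits, and put $b_t=\chi_1+\dots+\chi_t$. Consider an auxiliary run in which query $z_t$ is answered using $\max\{i\le b_{t-1}:j_i\in I_i(z_t)\}$ in place of $k(z_t)$. If the resulting arguments cannot occur for the true oracle, the answer is zero.

By induction, $z_t$ in this run depends only on the indices $j_i$ with $i\le b_{t-1}$. Treat the output as $z_{N+1}$. The probability that $j_i\in I_i(z_t)$ for some $t$ and some $i>b_{t-1}$ is then at most $(N+1)nQ/D\le1/8$.

Outside this event the two runs agree, and the output has level at most $b_N$. Finally, $\mathbb P(b_N\ge n)\le Np/n\le1/8$. ∎

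### B.2 Two hard families

We construct objectives $F(x)=f(x,Y(x))$. Write $S_\rho(x)$ for $S_\rho(x,Y(x))$ when $G$ is a positive multiple of $y-Y(x)$. In that case $\Phi=\bar a+\bar A^\top\bar b$, where $\bar A$ is an average of $\nabla Y$.

**Lemma 7.** Let $\rho\le1/100$, $\lambda\le1/4$ and $p\le1$. There are two families with $Y(0)=0$, $\|\nabla f\|\le1$, $\|\nabla Y\|\le1$ and $F(0)-\inf F\le1$. Each has a $p$-revealing oracle that returns $\nabla f$ exactly, together with unbiased estimates $\hat Y$ and $\widehat{\nabla Y}$ satisfying
$$\mathbb E\|\hat Y-Y\|^2\le\varsigma^2/p,\qquad\mathbb E\|\widehat{\nabla Y}\|^2\le\varsigma^2/p.$$
With an absolute constant $c_0>0$, their parameters are as follows.

| Family | $n$ | $\varsigma$ | $S_\rho(x)$ when $k(x,0)<n$ |
|---|---|---|---|
| I | $\lfloor1/(4\lambda)\rfloor$ | $36\rho$ | $>\lambda/2$ |
| II | $\lfloor1/(20\lambda\rho)\rfloor$ | $3\lambda$ | $\ge c_0\lambda/\sqrt{\log(2n)}$ |

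We repeatedly use one elementary fact: if $\|v'-v\|\le\|v\|/2$, then the angle between $v$ and $v'$ is at most $30^\circ$. Below, $e_j$ denotes a standard basis vector.

**Proof for Family I.** In this family, the next useful direction in $x$ is visible only when $y$ is accurate.

*Construction.* Let $x=(x^0,\dots,x^n)$ and $y=(y^1,\dots,y^n)$ have blocks in $\mathbb R^D$. Put $\theta_0=e_1$ and $\theta_i=e_{j_i}$. Choose a smooth $\vartheta:\mathbb R^D\to[0,1]$ with $\|\nabla\vartheta\|\le5$ that equals $1$ on $\|w\|\le1/4$ and $0$ on $\|w\|\ge1/2$. For $i\ge1$, define
$$Y^i(x)=5\rho\,\vartheta(x^{i-1}-\theta_{i-1})\,\theta_i,\qquad\omega_i=\min\big\{\rho,\ (\|y^i-5\rho\theta_i\|-2\rho)_+\big\},$$
$$f_i=\operatorname{median}\Big\{\sqrt{1+\|x^i\|^2},\ \ \|x^i-\theta_i\|-\omega_i,\ \ \|x^i-\theta_i\|+\omega_i\Big\}.$$
Set $f_0=\|x^0-\theta_0\|$ and $f=\lambda\sum_{i=0}^nf_i$.

Each $f_i$ is semialgebraic and $\sqrt2$-Lipschitz. We use its Clarke subgradient of least norm as its derivative. The $f_i$ involve disjoint variables, so $\|\nabla f\|\le\lambda\sqrt{2(n+1)}\le1$. Also $Y(0)=0$ and $\|\nabla Y\|\le25\rho$. Since $f_i(0)=1$ and $f_i\ge-\rho$, the gap is at most $\lambda(n+1)(1+\rho)\le1$.

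*Oracle.* Let $I_i(z)$ consist of the indices $j$ such that
$$\|y^i-5\rho e_j\|\le3\rho\qquad\text{or}\qquad\Big|\sqrt{1+\|x^i\|^2}-\|x^i-e_j\|\Big|\ge\rho.$$
At most one $j$ satisfies the first condition. The difference in the second is at most $2|x_j^i|/\sqrt{1+\|x^i\|^2}$, so at most $4/\rho^2$ indices satisfy it.

If $j_i\notin I_i(z)$, then near $z$ we have $f_i=\sqrt{1+\|x^i\|^2}$ and, for $i<n$, $Y^{i+1}=0$. Write $k=k(z)$. Then $\nabla f$ and the first $k$ blocks of $Y$ involve only $j_1,\dots,j_k$. Block $k+1$ also involves $j_{k+1}$, and all later blocks vanish near $z$.

The oracle multiplies block $k+1$ of $Y$ and of $\nabla Y$, if that block exists, by $\chi/p$. It is unbiased and $p$-revealing. Both moments are at most $(25\rho)^2(1+1/p)\le(36\rho)^2/p$.

*Stationarity.* If $k(x,0)<n$, then $\|x^n-\theta_n\|>1/2$. Let $i\ge0$ be the first index with $\|x^i-\theta_i\|>1/4$. If $i\ge1$, then $Y^i(x)=5\rho\theta_i$. So for any such $i$, we have $f_i=\|x^i-\theta_i\|$ throughout the $2\rho$-ball about $(x,Y(x))$.

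Let $v$ be the unit vector along $x^i-\theta_i$, placed in block $i$. Every tuple in $\mathcal C_\rho$ has $\langle\bar a,v\rangle\ge\sqrt3\lambda/2$. The vector $\bar Av$ has norm at most $25\rho$ and is supported in block $i+1$. That block of $\bar b$ has norm at most $\sqrt2\lambda$. Hence
$$\langle\Phi,v\rangle\ge\lambda\big(\sqrt3/2-25\sqrt2\rho\big)>\lambda/2.$$
The same lower bound holds on the closed convex hull. ∎

**Proof for Family II.** This family places a long Lipschitz chain in the lower level.

*Construction.* Let $x=(x^1,\dots,x^n)$ have blocks in $\mathbb R^D$, and put $s_i=x^i_{j_i}$. Define vectors $t^1,\dots,t^n,t^-\in\mathbb R^n$ by
$$t^k_i=(s_i-1)_+\mathbf 1\{i\ge k\},\qquad t_i^-=(-s_i-1)_+.$$
Let $\psi(t)=\|t\|^2/2$ for $\|t\|\le1$, and $\psi(t)=\|t\|-1/2$ otherwise. The map $t\mapsto\psi(t_+)$ is continuously differentiable with gradient $\Pi_1(t_+)$. For a large $R$ depending only on $n$, set
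$$P_k=-10k-\arctan s_k-\psi(t^k)+\psi(t^-)\quad(1\le k\le n),$$
$$P_{n+1}=-10(n+1),\qquad P_0=2\sqrt{1+\|x\|^2}-R,\qquad\varphi=\max_{0\le k\le n+1}P_k.$$

Let $\nabla\varphi$ be the gradient of the first maximal piece. Along any segment, the derivative of $\varphi$ agrees almost everywhere with that of every maximal piece, so Assumption 1 holds. Moreover, $\|\nabla\varphi\|\le3$, $\varphi(0)=-10$ and $\varphi\ge-10(n+1)$.

*Claim.* Suppose $|s_n|<1$ or $\|x\|>R+1$. Then there is a vector $v$ with $\|v\|=O(\sqrt{\log(2n)})$ such that
$$\langle\nabla\varphi(x'),v\rangle\le-\tfrac1{16}\qquad\text{whenever }\|x'-x\|\le\tfrac12.$$

If $\|x\|>R+1$, then $P_0(x')>\|x'\|\ge P_k(x')$ for all $k\ge1$, and $v=-x/\|x\|$ works.

Now suppose $|s_n|<1$, so that $t^n=0$. Let $k_0$ be the first index with $\|t^{k_0}\|<1$, and let $k_1$ be the first with $\|t^{k_1}\|\le10n$. At $x'$, subtract $\psi(t^-)$ from every piece. Then:

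- piece $k_0$ is at least $-10k_0-2.6$;
- every piece $k>k_0$ is at most $-10k_0-8.4$;
- every piece $1\le k<k_1$ is at most $-10n-7.4$.

So only $P_0$ and the pieces $k_1\le k\le k_0$ can be maximal at $x'$.

In the coordinates $s$, take $v=e_{k_0}+\Pi_1(t^-)+v^+$, where
$$v_i^+=\frac{(s_i-1)_+}{\max(1,\|t^i\|)}\mathbf 1\{i\ge k_1\}.$$
With $t^{n+1}=0$, we have
$$\|v^+\|^2=\sum_{i\ge k_1}\frac{\|t^i\|^2-\|t^{i+1}\|^2}{\max(1,\|t^i\|^2)}\le\int_0^{100n^2}\frac{da}{\max(1,a)}=1+\log(100n^2).$$

The vector $v$ is nonnegative, and each of the three terms of $\nabla P_k$ is nonpositive. It therefore suffices to bound one term.

- If $k_1\le k<k_0$, then $v\ge t^k/\|t^k\|$ coordinatewise. The term $-\psi(t^k)$ contributes at most $-\sqrt3/4$.
- If $k=k_0$ and $s_k<-2$, then $\|t^-\|>1$. The term $\psi(t^-)$ contributes at most $-\sqrt3/4$.
- If $k=k_0$ and $s_k\ge-2$, then $|s_k|\le2$. The arctangent contributes at most $-1/8$.

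If $\|x\|\le R/4$, then $P_0$ is not maximal at $x'$, and the claim follows.

Otherwise, replace $v$ by $v-2\|v\|x/\|x\|$. For large $R$, its inner product with $\nabla P_0(x')$ is at most $-\|v\|\le-1$. For $k_1\le k\le k_0$,
$$\langle\nabla P_k(x'),-x\rangle\le\tfrac32+\langle\nabla P_k(x'),-x'\rangle\le\tfrac32+\tfrac12+\big(10n+\tfrac12+\sqrt n\big)\le14n.$$
Here the contribution of $\psi(t^-)$ is nonpositive. So the replacement adds at most $112n\|v\|/R$ to the inner products bounded above. This is at most $1/16$ for large $R$, which proves the claim.

*Oracle.* If $\|x\|\le R+1$, let $I_i=\{j:|x_j^i|\ge1\}$. Otherwise let $I_i=\emptyset$. These sets have size at most $(R+1)^2$. Let $k$ be the level of $x$. Obtain $\varphi^{(k)}$ by replacing $s_i$ with $0$ for $i>k$ in $P_1,\dots,P_n$.

If $\|x\|>R+1$, then $\varphi=\varphi^{(k)}=P_0$. Otherwise $|s_i|<1$ for all $i>k$. These coordinates then do not enter any of the vectors $t^l$ or $t^-$, and no piece beyond $k+1$ is maximal. In both cases, $\varphi$ and $\nabla\varphi$ involve only the indices $j_i$ with $i\le k+1$. The value $\varphi^{(k)}$ involves only those with $i\le k$, and $|\varphi-\varphi^{(k)}|\le1$.

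Now take $y\in\mathbb R$ and define
$$f(x,y)=y,\qquad Y(x)=2\lambda\rho\Big(\varphi\Big(\frac x{2\rho}\Big)+10\Big).$$
Define $Y^{(k)}$ and the sets $I_i$ by the same rescaling. The oracle returns
$$\hat Y=Y^{(k)}+\frac\chi p\big(Y-Y^{(k)}\big),\qquad\widehat{\nabla Y}=\frac\chi p\nabla Y.$$
It is unbiased and $p$-revealing, and it satisfies the moment bounds with $\varsigma=3\lambda$. The gap is at most $20\lambda\rho n\le1$. The claim gives the stated bound on $S_\rho$. ∎

### B.3 Proof of Theorem 2

Take either family with $\rho=3\delta$ and $p=16\mu^2\varsigma^2\le1$. We embed it in two ways.

*Gradient equation.* Let $g=\frac\mu2\|y-Y(x)\|^2$. The estimate of $G$ has variance at most $1/16$. The estimate of $\nabla G$ has second moment at most $\mu^2+1/16\le1$. Put $\epsilon'=\epsilon$.

*Monotone equation.* Use a new upper-level variable $\tilde x$, treat $(x,y)$ as the lower-level variable, and let
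$$G=\big(2\mu x-\tilde x/4,\ \ 2\mu(y-Y(x))\big).$$
Assumption 2 holds because $\|\nabla Y\|\le1$. The estimate of $G$ has variance at most $1/4$. The estimate of $\nabla G$ has $L^2$ norm at most $1/4+2\mu+1/2\le1$.

The root of $G$ has $x=\kappa\tilde x/8$ and $y=Y(x)$. Also $\Phi=\frac\kappa8(\bar a+\bar A^\top\bar b)$, so the stationarity measure at the root equals $\frac\kappa8S_\rho(x)$. Put $\epsilon'=8\epsilon/\kappa$.

In either embedding, (3) shows that the algorithm yields a point $x$ with $S_\rho(x)\le2\epsilon'$ with probability at least $1/2$. Suppose the bound on $S_\rho$ in Lemma 7 exceeds $2\epsilon'$. Then any such $x$ has $k(x,0)=n$. By Lemma 6, the expected number of queries exceeds
$$\frac n{64p}=\Omega\Big(\frac{\kappa^2n}{\varsigma^2}\Big)$$
for some choice of the hidden indices.

Family I with $\lambda=5\epsilon'$ gives $\Omega(\kappa^2\delta^{-2}\epsilon'^{-1})$. If $\delta<\epsilon'^2$, this already dominates $\kappa^2\delta^{-1}\epsilon'^{-3}$.

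If $\delta\ge\epsilon'^2$, use Family II with $\lambda=C\epsilon'\sqrt{\log(1/\epsilon')}$. Then $n\le\epsilon'^{-3}$, so a large absolute constant $C$ makes the bound on $S_\rho$ exceed $2\epsilon'$. A small $c$ ensures $\lambda\le1/4$. This gives
$$\Omega\Big(\frac{\kappa^2}{\delta\,\epsilon'^3\log^{3/2}(1/\epsilon')}\Big).$$
Substituting the two values of $\epsilon'$ proves both statements. ∎

### B.4 Proof of Proposition 2

Use Family I in the gradient embedding with $\lambda=1/4$, so that $n=1$. Consider any $x$ with $\|x^1-\theta_1\|>1/2$.

If $\|x^0-\theta_0\|\le1/8$, then $F=\lambda(\|x^0-\theta_0\|+\|x^1-\theta_1\|)$ on the ball of radius $1/8$ about $x$. Let $v$ be the unit vector along $x^1-\theta_1$.

Otherwise, let $v$ be the unit vector along $x^0-\theta_0$. The term $\lambda f_1(x^1,Y^1(x))$ is $25\sqrt2\rho\lambda$-Lipschitz in $x^0$.

In both cases, every Clarke subgradient of $F$ within distance $1/16$ of $x$ has inner product at least $\lambda(\sqrt3/2-25\sqrt2\rho)>1/8$ with $v$. So every $(\frac1{16},\frac18)$-Goldstein stationary point has $\|x^1-\theta_1\|\le1/2$, and hence has level $1$.

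As $\rho\to0$, the threshold $1/(64p)$ in Lemma 6 exceeds any fixed budget. ∎
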